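\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathsf{M}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\gap}{\mathsf{Gap}}
\newcommand{\sdp}{\mathsf{sdp}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{On the Query Complexity of Separating High and Low Modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much of a simple graph with $m$ edges a randomized algorithm must read to tell whether its modularity is at least $c$ or at most $s$, for constants $0<s<c<1$. The algorithm may query degrees and neighbors and may sample nodes in proportion to their degrees. For every $s\le10^{-6}$ and every $c>s$, we show that the answer is $m^{1/2+\Theta(\gamma)}$ queries, where $\gamma=\ln(1/c)/\ln(1/s)$. We also show that $m^{1-o(1)}$ queries are needed when $Cc^2\le s<c$, for an absolute constant $C$. For $c=1-10^{-6}$ and $s=10^{-6}$, a case that DasGupta and Desai solved on regular graphs in sub-exponential time, our algorithm takes $O(m^{0.61})$ time. The lower bounds are unconditional and hold on regular graphs of constant degree.
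\end{abstract}

\begin{keyword}
Modularity clustering \sep small-set expansion \sep sublinear algorithms \sep query complexity
\MSC[2010] 68Q25 \sep 68W25
\end{keyword}

\end{frontmatter}

\section{Introduction and Definitions}

Throughout, $G=(V,E)$ is a {\em simple}, {\em undirected} and {\em unweighted} graph with $n$ nodes, $m$ edges and no isolated node. We write $d_v$ for the degree of $v$. The following notions from community detection and from sublinear algorithms will be used.

\medskip\noindent{\bf (a)}
Let $\pi(v)=d_v/(2m)$. The {\em measure} of $S\subseteq V$ is $\mu(S)=\sum_{v\in S}\pi(v)$. Functions on $V$ carry the inner product $\ip{f}{f'}=\sum_v\pi(v)f(v)f'(v)$, and $\|\cdot\|$ is the associated norm or operator norm. The Euclidean norm is $|\cdot|$.

\medskip\noindent{\bf (b)}
The {\em walk matrix} has $P(u,v)=1/d_u$ if $\{u,v\}\in E$, and $P(u,v)=0$ otherwise. It is self-adjoint. We put
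\[
P(u,S)=\sum_{v\in S}P(u,v),\qquad e(S,T)=\ip{\one_S}{P\one_T},\qquad k_i(u,v)=\frac{P^i(u,v)}{\pi(v)} .
\]
The function $k_i$ is symmetric. The projection onto constant functions is $J$. An operator has {\em kernel} $k$ if its matrix entries are $k(u,v)\pi(v)$.

\medskip\noindent{\bf (c)}
The {\em modularity}~\cite{NG} of a set $S$ is
\[
\M(S)=e(S,S)-\mu(S)^2=\ip{\one_S}{(P-J)\one_S}.
\]
The maximum of $\sum_{S\in\mathbf S}\M(S)$ over all partitions $\mathbf S$ of $V$ is $\opt(G)$. Since $\M(S)=\M(V\setminus S)$, every set satisfies $\M(S)\le\opt(G)/2$.

\medskip\noindent{\bf (d)}
For constants $0<s<c<1$, the problem $\gap(c,s)$ is to answer ``high'' if $\opt(G)\ge c$ and ``low'' if $\opt(G)\le s$, with success probability at least $2/3$.

\medskip\noindent{\bf (e)}
An algorithm is given $m$ and $V=\{1,\dots,n\}$. One {\em query} returns the degree of a chosen node, the $i$th neighbor of a chosen node, or a random node with law $\pi$. The last kind is unnecessary on regular graphs. Running time counts queries, random draws and arithmetic operations.

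\medskip\noindent{\bf (f)}
Asymptotic notation refers to $m\to\infty$. Hidden multiplicative constants may depend on $c$ and $s$ unless they are called absolute, and $\tO$ also hides powers of $\ln m$. ``With high probability'' means with probability $1-o(1)$.

\medskip
The earlier results closest to ours are the following.

\begin{theorem}\label{known}\mbox{}

\noindent{\bf (a)} {\rm\cite{DD}} On regular graphs, $\gap(1-10^{-6},10^{-6})$ can be solved in sub-exponential time.

\smallskip\noindent{\bf (b)} {\rm\cite{GM}} Modularity clustering has a polynomial-time approximation with additive error $0.3790$.

\smallskip\noindent{\bf (c)} {\rm\cite{CKKMP}} Telling a regular graph of constant conductance from one with a bisection of conductance at most $\eps$ requires $n^{1/2+\Omega(\eps)}$ queries.
\end{theorem}

Part~(a) rests on the small-set expansion algorithm of Arora, Barak and Steurer~\cite{ABS}. Part~(b) improves the errors $0.4672$ of~\cite{DLT} and $0.42084$ of~\cite{KMM}. Each of these three additive approximations solves the problem in part~(a) in polynomial time, using a semidefinite program on the whole graph. Modularity can be estimated from a constant number of sampled nodes on dense graphs, but not on sparse ones~\cite{MS}. Sublinear algorithms are also known for related problems about expanding clusters in the presence of noise~\cite{Peng,PS,Noise}, and for tolerant testing of bipartiteness and unique games~\cite{Yoshida}.

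\section{Our Result}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following properties. Let $0<s<c<1$ be constants and let $\gamma=\ln(1/c)/\ln(1/s)$.
\begin{itemize}
\item[\bf (a)]
If $s\le10^{-6}$, then $\gap(c,s)$ can be solved with $O(m^{1/2+C\gamma})$ queries. If in addition $c\ge0.999$ or $s\le c^{\,C}$, the running time obeys the same bound. For $c=1-10^{-6}$ and $s=10^{-6}$, the running time is $O(m^{0.61})$.
\item[\bf (b)]
If $s\le10^{-6}$, then $\gap(c,s)$ requires $m^{1/2+\gamma/C}$ queries.
\item[\bf (c)]
If $s\ge Cc^2$, then $\gap(c,s)$ requires $m^{1-\delta}$ queries, for every constant $\delta>0$.
\end{itemize}
The bounds in {\rm(b)} and {\rm(c)} hold for infinitely many $m$, against adaptive algorithms, on regular graphs whose degree depends only on $s$.
\end{theorem}

\begin{remark}[\bf scope of Theorem~\ref{main}]
For $\eps\le10^{-6}$, the problem $\gap(1-\eps,\eps)$ of~{\rm\cite{DD}} has time and query exponent
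\[
\frac12+\Theta\!\left(\frac{\eps}{\ln(1/\eps)}\right).
\]
The theorem also covers weak community structure. For any $c>0$, however small, and any $0<\delta<1/2$, modularity $c$ can be separated from modularity $\min\{10^{-6},c^{\,C/\delta}\}$ in time $O(m^{1/2+\delta})$. A polynomial loss in $c$ is unavoidable: by part~{\rm(c)}, for $c<1/C$ no exponent below $1$ suffices to separate $c$ from $Cc^2$.

Our algorithm is randomized and solves the decision problem only. We do not improve the additive error in Theorem~\ref{known}{\rm(b)}, and our value of $C$ is very large.
\end{remark}

\subsection*{Proof of Theorem~\ref{main}(a): Outline}

If $c<0.999$ and $s>c^{\,C}$, then $C\gamma>1$ and we may read the whole graph. So assume that $s\le10^{-6}$, that $c\ge0.999$ or $s\le c^{\,C}$, and that $m$ is large.

As in~\cite{ABS,DD}, we separate small non-expanding sets from a low-rank remainder. We cannot afford to remove such sets one after another. Instead we mark, in a single round, the nodes at which walks are trapped in small sets. If many nodes are marked, the modularity exceeds $s$. Otherwise, damping the walk at the marked nodes changes the objective very little. A power of the damped walk has a nearly bounded kernel, and this lets us solve a semidefinite relaxation on a small sample.

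We often use the {\em Schur test}: a nonnegative matrix $X$ has $\|X\|\le\sqrt{\alpha\alpha'}$ if it has {\em row bound} $\alpha$ and {\em column bound} $\alpha'$, meaning that $\sum_vX(z,v)\le\alpha$ for all $z$ and $\sum_z\pi(z)X(z,v)\le\alpha'\pi(v)$ for all $v$.

\subsection*{Preliminary Rounding Bounds}

For a self-adjoint operator $X$, let
\[
\sdp(X)=\max_y\big\{\ip{y}{Xy}-|\bar y|^2\big\},\qquad \bar y=\sum_v\pi(v)y(v).
\]
Here $y$ ranges over vector-valued functions with $|y(v)|\le1$ for all $v$, and $X$ acts on each coordinate. Clearly $|\sdp(X)-\sdp(X')|\le\|X-X'\|$. Giving orthonormal vectors to the parts of a partition shows that $\opt(G)\le\sdp(P)$.

\begin{lemma}\label{round}
If $\opt(G)\le s$, then $\sdp(P)\le\min\{0.55,\;C_1s^{1/48}\}$ for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
All hidden constants in this proof are absolute. Let $y$ attain $\nu=\sdp(P)$, and assume $\nu>0$.

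For the first bound, extend each $y(u)$ to a unit vector using a new coordinate of its own. As $G$ has no loops and $\pi(u)\le1/2$, the objective drops by at most $(1-\ip yy)/2\le(1-\nu)/2$. A random hyperplane keeps two unit vectors with inner product $x$ together with probability between $0.439(1+x)$ and $1-0.439(1-x)$~\cite{GW}. Hence $s\ge0.439\,(3\nu-1)/2-0.122$, which gives $\nu\le0.55$.

For the second bound, we return to the original $y$. Any $f:V\to[0,1]$ can be rounded to a random set that contains each $u$ independently with probability $f(u)$. Taking the expected modularity of this set gives
\begin{equation}\label{indep}
\ip{f}{(P-J)f}\le\frac s2+\sum_u\pi(u)^2f(u)\big(1-f(u)\big).
\end{equation}
Put $\delta=s^{1/16}$.

\medskip\noindent{\bf Case I: $\pi(u)\le\delta$ for every $u$.}
We truncate a Gaussian projection, following~\cite{CW}. Let $X(u)$ be the inner product of $y(u)$ with a standard Gaussian vector, and let $X'$ be $X$ clipped to $[-T,T]$, where $T=2/\nu$. From $(|x|-T)_+\le x^2/(4T)$ we get $\E\|X-X'\|^2\le3/(16T^2)$. Since $\|P-J\|\le1$,
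\[
\E\ip{X'}{(P-J)X'}\ge\nu-1/T=\nu/2 .
\]
Now \eqref{indep} with $f=(1+X'/T)/2$ gives $\nu^3/32\le s/2+\delta/4$. Thus $\nu\le3s^{1/48}$.

\medskip\noindent{\bf Case II: $\pi(u_0)>\delta$ for some $u_0$.}
We show that $G$ is close to a complete bipartite graph. Let $p=s^{1/3}$ and
\[
V_1=\{v:d_v\le s^{-1/8}\},\qquad V_2=\{v:\pi(v)>p\}.
\]
These sets are disjoint for large $m$. Let $X$ contain each node outside $V_2$ independently with probability $p$, and let $S$ consist of $X$ and its neighbors in $V_1$. Then $\E\,e(S,S)\ge p\,e(V\setminus V_2,V_1)$. Also $\mu(S)\le2s^{-1/8}\mu(X)$ and $\E\,\mu(X)^2\le2p^2$. From $\M(S)\le s/2$ we obtain
\begin{equation}\label{lowhigh}
e(V\setminus V_2,V_1)=O(s^{1/12}).
\end{equation}

For any node $u$, apply \eqref{indep} to $f=\one_u+P\one_u$. The left side is at least $2\|P\one_u\|^2-4\pi(u)^2$, and the sum on the right is at most $\sum_v\pi(v)^2/d_v=1/(2m)$. Hence
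\begin{equation}\label{star}
\|P\one_u\|^2\le2\pi(u)^2+s .
\end{equation}
Because $G$ is simple, $e(u_0,V\setminus V_1)\le|V\setminus V_1|/(2m)\le\delta^2$. By Cauchy--Schwarz,
\[
(\pi(u_0)-\delta^2)^2\le\mu(V_1)\big(2\pi(u_0)^2+s\big),
\]
so $\mu(V_1)\ge1/2-O(\delta)$. Together with \eqref{lowhigh}, this shows that all but an $O(\delta)$ fraction of the edges join $V_1$ to $V_2$. In particular, both sets have measure $1/2+O(\delta)$. Expanding the square and using \eqref{star},
\[
\|P\one_u-2\pi(u)\one_{V_1}\|^2\le s+4\pi(u)\,e(u,V\setminus V_1)+O(\delta)\,\pi(u)^2 .
\]
Since $|V_2|\le s^{-1/3}$ and $e(V_2,V\setminus V_1)=O(\delta)$, Cauchy--Schwarz gives
\[
\sum_{u\in V_2}\|P\one_u-2\pi(u)\one_{V_1}\|=O(\sqrt\delta).
\]
Let $a_i=\sum_{v\in V_i}\pi(v)y(v)$. It follows that $\ip y{Py}=4\,a_1\cdot a_2+O(\sqrt\delta)$, while $|\bar y|^2=|a_1+a_2|^2+O(\delta)$. As $4\,a_1\cdot a_2\le|a_1+a_2|^2$, we get $\nu=O(s^{1/32})$.
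\end{proof}

\subsection*{Parameters and Sampling of Paths}

Set $\theta=1-25(1-c)$ if $c\ge0.999$, and $\theta=c/20$ otherwise. Let
\[
t=\left\lceil\frac{100\ln m}{\ln(1/s)}\right\rceil,\quad
\Delta=\theta^{-6t},\quad D=(t+1)\Delta^2,\quad \tau=5(t+1),\quad \sigma=s^{1/3}.
\]
Up to a constant factor, $\Delta$ is a fixed positive power of $m$.

The next lemma is the bidirectional estimator of~\cite{BL,LBG}, adapted to paths whose weights are expensive to evaluate. In this part a path may repeat nodes.

\begin{lemma}\label{paths}
Let $z,v\in V$, $0\le i\le t$ and $0<\xi<1$. Suppose that every path has a weight $\mathrm{wt}\in[0,1]$, and let $x_0=z,x_1,\dots$ be the random walk. One can compute a nonnegative estimate of
\[
\pi(v)^{-1}\,\E\big[\mathrm{wt}(x_0,\dots,x_i)\,\one\{x_i=v\}\big]
\]
whose error is at most $\xi(1+k_i(z,v))$ with probability at least $1-m^{-3}$. This takes $\tO(\sqrt m\,\xi^{-2})$ time and an expected number $\tO(\xi^{-2}(1+k_i(z,v)))$ of weight evaluations.
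\end{lemma}

\begin{proof}
Put $p_0=\one_z$. Call $x$ {\em open at time $j$} if $p_j(x)>\sqrt m\,\pi(x)$, and let $p_{j+1}(x')$ be the sum of $p_j(x)P(x,x')$ over these nodes $x$. Their degrees sum to at most $2\sqrt m$, so $p_0,\dots,p_i$ can be computed in $\tO(\sqrt m)$ time.

A {\em prefix} is a path $x_0=z,\dots,x_j$ in which $x_{j'}$ is open at time $j'$ for all $j'<j$. The prefixes of length $j$ ending at $x$ have total probability $p_j(x)$. By following the stored summands backwards, we can draw one in proportion to its probability in $\tO(1)$ time.

Paths of length $i$ that are prefixes contribute $p_i(v)/\pi(v)\le k_i(z,v)$ times the mean weight of a random prefix. We estimate this mean within $\xi/2$ from $\tO(\xi^{-2})$ samples.

Every other path has a first time $j<i$ at which its node is not open. Let $a_j$ be the contribution of these paths. To estimate it, walk $i-j$ steps from $v$, reaching $x$. If $x$ is not open at time $j$, accept with probability $p_j(x)/(\sqrt m\,\pi(x))$. On acceptance, draw a prefix of length $j$ ending at $x$, append the reversed walk, and score $\sqrt m$ times the weight of this path. Otherwise score $0$.

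By reversibility the mean score is $a_j$, and the acceptance probability is at most $k_i(z,v)/\sqrt m$. Scores lie in $[0,\sqrt m]$. By Bernstein's inequality, $\tO(\sqrt m\,\xi^{-2})$ trials give error at most $\xi(1+a_j)/(2t)$, except with probability $m^{-4}$. Summing the errors proves the lemma.
\end{proof}

We will define four random tables $g,\chi,w,L$, in this order. Given the earlier tables, the entries of the next come from independent runs of a randomized procedure. For the analysis, all entries are drawn in advance. The algorithm computes an entry only when it is needed and then stores it. Each guarantee about an entry fails with probability $\tO(m^{-3})$. So with high probability all of them hold, and we assume this when proving correctness.

\subsection*{Marking the Trapped Nodes}

Apply Lemma~\ref{paths} with unit weights and $\xi=1/2$ to obtain estimates $\hat k_i(z,v)$. Set $g=\sum_{i=0}^t(2\hat k_i+1)$. Then
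\begin{equation}\label{green}
g(z,v)\ge\max\Big\{1,\sum_{i=0}^tk_i(z,v)\Big\},\qquad \sum_v\pi(v)g(z,v)\le\tau .
\end{equation}
The {\em level} of $v$ as seen from $z$ is $\ell_z(v)=\lfloor\log_\Delta g(z,v)\rfloor$. Levels are at most $\ell^\star=\lfloor\log_\Delta(2m\tau)\rfloor=O(1)$. The sets
\[
S_{z,a}=\{v:\ell_z(v)\ge a\}\qquad\text{satisfy}\qquad\mu(S_{z,a})\le\tau\Delta^{-a}.
\]

For $S\subseteq V$, let $\core(S)$ be the largest $T\subseteq S$ with $P(u,T)\ge\sigma$ for all $u\in T$. Such sets are closed under unions, so the core exists and is monotone in $S$. We also use the decreasing sequence
\[
S^{(0)}=S,\qquad S^{(j+1)}=\{u\in S:P(u,S^{(j)})\ge\sigma/2\}.
\]
Let $r=\lceil64\ln\Delta/\ln(1/s)\rceil$. In a graph of low modularity, $r$ rounds of this trimming nearly erase every small set outside one common exceptional set.

\begin{lemma}\label{trim}
If $\opt(G)\le s$, there is a set $Z$ with $\mu(Z)\le\sqrt s/2$ such that $\mu(S^{(r)}\setminus Z)\le\Delta^{-4}\mu(S)$ whenever $\mu(S)\le\sqrt s/2$.
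\end{lemma}

\begin{proof}
Let $Z$ maximize $e(Z,Z)-2\sqrt s\,\mu(Z)$ subject to $\mu(Z)\le\sqrt s$. The maximum is nonnegative, so
\[
2\sqrt s\,\mu(Z)\le e(Z,Z)\le\mu(Z)^2+s/2\le\sqrt s\,\mu(Z)+s/2 .
\]
Thus $\mu(Z)\le\sqrt s/2$. Put $T_j=S^{(j)}\setminus Z$. Comparing $Z$ with $Z\cup T_j$ gives $e(T_j,T_j\cup Z)\le2\sqrt s\,\mu(T_j)$. Hence
\[
\tfrac\sigma2\,\mu(T_{j+1})\le e(T_{j+1},S^{(j)})\le2\sqrt s\,\mu(T_j).
\]
Each round multiplies the measure by at most $4s^{1/6}\le s^{1/16}$, and $s^{r/16}\le\Delta^{-4}$.
\end{proof}

A recursive test separates $\core(S)$ from the complement of $S^{(r)}$. Let $\beta=\lceil3/s\rceil$. A node $u$ passes at depth $0$ if $u\in S$. It passes at depth $j+1$ if $u\in S$ and, among $\beta$ independent random neighbors, at least $3\sigma\beta/4$ pass independent tests at depth $j$.

We claim that the test at depth $j$ errs with probability at most $\sigma/8$, both on $\core(S)$ and outside $S^{(j)}$. This is clear for $j=0$ and for $u\notin S$. In the inductive step, a random neighbor passes with probability at least $7\sigma/8$ in the first case and at most $5\sigma/8$ in the second. Hoeffding's inequality bounds the error by $e^{-\beta\sigma^2/32}\le e^{-3/(32\sigma)}\le\sigma/8$, as $\sigma\le0.01$. Since $\beta\le s^{-9/8}$, a test at depth $r$ checks membership in $S$ only $O(\beta^r)=O(\Delta^{72})$ times.

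Set $\chi(z,u)=0$ if $\ell_z(u)\le1$. Otherwise let $S=S_{z,\ell_z(u)-1}$, and let $\chi(z,u)\in\{0,1\}$ be the majority outcome of $O(\ln m)$ tests of $u$ at depth $r$. In that case
\begin{equation}\label{sandwich}
u\in\core(S)\ \Longrightarrow\ \chi(z,u)=1\ \Longrightarrow\ u\in S^{(r)} .
\end{equation}
Next define
\[
\kappa(u)=\sum_{i=0}^t\sum_z\pi(z)k_i(z,u)\chi(z,u)=\sum_{i=0}^t\sum_zP^i(u,z)\chi(z,u).
\]
Estimate $\kappa(u)$ from $\tO(\Delta)$ walks started at $u$, and {\em mark} $u$ if the estimate is at least $3/(4\Delta)$. By the Chernoff bound, marked nodes have $\kappa(u)\ge1/(2\Delta)$ and unmarked nodes have $\kappa(u)\le1/\Delta$. Set $w(u)=\theta^{18}$ if $u$ is marked, and $w(u)=1$ otherwise.

\begin{lemma}\label{few}
If $\opt(G)\le s$, the marked nodes have measure at most $\sqrt s/2+o(1)$.
\end{lemma}

\begin{proof}
Group the nodes by level. By \eqref{green}, \eqref{sandwich} and Lemma~\ref{trim},
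\[
\sum_{u\notin Z}\pi(u)\kappa(u)\le\sum_z\pi(z)\sum_{a=2}^{\ell^\star}\Delta^{a+1}\mu\big(S_{z,a-1}^{(r)}\setminus Z\big)\le\frac{\ell^\star\tau}{\Delta^2}.
\]
So the marked nodes outside $Z$ have measure at most $2\ell^\star\tau/\Delta=o(1)$.
\end{proof}

\subsection*{The Damped Walk}

Let $B(u,v)=w(u)P(u,v)w(v)$. This operator is self-adjoint and $\|B\|\le1$. Its power $B^t$ is obtained from $P^t$ by giving each path the weight $\prod_{j<t}w(x_j)w(x_{j+1})$. Let $b(z,v)$ be the kernel of $B^t$. The next lemma is the main step, and it holds for {\em every} graph.

\begin{lemma}\label{flat}
The operator with kernel $(b(z,v)-D)_+$ has norm $\tO(\Delta^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\lambda=2\sqrt\sigma$, and note that $\lambda\le\min\{1/5,s^{1/9}\}$. For a set $S$, let $P_U$ be the restriction of $P$ to the rows and columns in $U=S\setminus\core(S)$. Every nonempty $U'\subseteq U$ has a node $u$ with $P(u,U')<\sigma$. So $U$ can be ordered in such a way that each node steps to a later one with probability below $\sigma$. The forward part of $P_U$ has row bound $\sigma$ and column bound $1$, and the backward part is its adjoint. Therefore
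\begin{equation}\label{offcore}
\|P_U\|\le\lambda .
\end{equation}

We give each path $z=x_0,\dots,x_t$ the first of five types that applies. Levels are seen from $z$. Each type contributes a nonnegative matrix to $B^t$ that is entrywise at most $P^t$, and so has row and column bounds $1$.

\medskip\noindent{\bf Type 1: some $x_j$ has level at most $1$.}
A node $u$ of such a level has $P^j(z,u)\le\Delta^2\pi(u)$. By stationarity of $\pi$, these paths contribute at most $(t+1)\Delta^2=D$ to each $b(z,v)$.

\medskip\noindent{\bf Type 2: some $x_j$ is unmarked and has $\chi(z,x_j)=1$.}
The column bound is $(t+1)/\Delta$, because
\[
\sum_{j=0}^t\ \sum_{u\text{ unmarked}}\pi(u)\kappa(u)P^{t-j}(u,v)\le\frac{t+1}{\Delta}\,\pi(v).
\]

\noindent{\bf Type 3: $\ell_z(x_{j'})\ge\ell_z(x_j)+2$ for some $j<j'$.}
Fix $j,j'$ and $a$. Restricted to the event $\ell_z(x_j)=a$, the law of $x_j$ is at most $\Delta^{a+1}\pi$, and hence so is the law of $x_{j'}$. The mass that the latter puts on $S_{z,a+2}$ is at most $\tau/\Delta$. Summing over $j,j',a$ gives row bound $\tO(1/\Delta)$.

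\medskip\noindent{\bf Type 4: a stretch of the path avoids a core too often.}
This means that there are $j\le j'$ with the following property. With $a=\ell_z(x_j)$ and $S=S_{z,a}$, the nodes $x_j,\dots,x_{j'}$ lie in $S$, and the number $F$ of steps between them with both ends in $U=S\setminus\core(S)$ satisfies $\lambda^{-F}>2^{j'-j}\Delta^2$.

Fix $j,j'$ and $a$. By \eqref{offcore},
\begin{align*}
\E\big[\lambda^{-F}\one\{\ell_z(x_j)=a;\ x_j,\dots,x_{j'}\in S\}\big]
&\le\Delta^{a+1}\ip{\one_S}{(P+\lambda^{-1}P_U)^{j'-j}\one_S}\\
&\le\tau\Delta\,2^{j'-j}.
\end{align*}
Markov's inequality and a sum over $j,j',a$ give row bound $\tO(1/\Delta)$.

\medskip\noindent{\bf Type 5: all other paths.}
Cut the times into intervals on which $\min_{i\le j}\ell_z(x_i)$ is constant. There are at most $\ell^\star$ intervals. An interval with minimum $a$ starts at level $a\ge2$ and, as the path is not of Type~3, visits only the levels $a$ and $a+1$.

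Call a step inside such an interval {\em free} if neither end is in $\core(S_{z,a})$. As the path is not of Type~4, the total number of free steps is at most
\[
\frac{t\ln2+2\ell^\star\ln\Delta}{\ln(1/\lambda)}\le\frac{\ln2}{\ln5}\,t+\frac{18\ln(2m\tau)}{\ln(1/s)}\le(0.611+o(1))\,t .
\]
Only $O(1)$ steps join different intervals. So at least $t/3$ steps have an end $u$ in the relevant set $\core(S_{z,a})$. For such a node, $S_{z,a}\subseteq S_{z,\ell_z(u)-1}$, and \eqref{sandwich} gives $\chi(z,u)=1$. As the path is not of Type~2, $u$ is marked. The weight of the path is therefore at most $\theta^{18t/3}=1/\Delta$, which gives row bound $1/\Delta$.

\medskip
The kernel $(b-D)_+$ is at most the total contribution of Types 2--5. By the Schur test, each of these has norm $\tO(\Delta^{-1/2})$.
\end{proof}

Estimate $b(z,v)$ by Lemma~\ref{paths} with $\xi=\Delta^{-1/2}$, and let $L(z,v)$ be the smaller of the estimate and $D$. We also write $L$ for the operator with this kernel. Entrywise, $|L-b|\le(b-D)_++\xi(1+k_t)$, and $1+k_t$ is the kernel of $J+P^t$. Hence
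\begin{equation}\label{Lbound}
\|L-B^t\|=\tO(\Delta^{-1/2}),\qquad 0\le L(z,v)\le D,\qquad\sum_v\pi(v)L(z,v)\le3 .
\end{equation}

\subsection*{Solving the Relaxation on a Sample}

Let $\eta=\theta^{2t}=\Delta^{-1/3}$, and define
\[
h(x)=\frac{x^{2t}}{x^{2t}+\eta},\qquad\widetilde B=B\,h(B)^2 .
\]
Thus $\widetilde B$ suppresses the eigenvalues of $B$ of absolute value below $\theta$. We reach the other eigenvalues through a Gram matrix of sampled walk distributions, an idea used in~\cite{CKKMP,GKLMS}.

\begin{lemma}\label{sample}
With high probability, $\sdp(\widetilde B)$ can be computed within $o(1)$ from $O(\Delta^{25})$ entries of $w$ and $L$, with $O(\Delta^{100})$ further operations. In each entry $L(z,v)$ used, $z$ has law $\pi$ and is independent of $v$.
\end{lemma}

\begin{proof}
Draw $z_1,\dots,z_N$ independently from $\pi$, where $N=\lceil\Delta^5\rceil$. Put
\[
\psi(v)=N^{-1/2}\big(L(z_1,v),\dots,L(z_N,v)\big)^{\!\top},
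\]
so that $|\psi(v)|\le D$. Let $\Psi$ map $a\in\mathbb R^N$ to the function $v\mapsto a\cdot\psi(v)$.

The operator $R=\Psi\Psi^*$ is an average of $N$ independent rank-one operators with mean $L^*L$. Each has Hilbert--Schmidt norm $\|L(z_j,\cdot)\|^2\le3D$. Thus $\E\|R-L^*L\|^2\le9D^2/N$, and by \eqref{Lbound} we have $\|R-B^{2t}\|=\tO(\Delta^{-1/2})$ with high probability. For $\Pi=R(R+\eta)^{-1}$, the resolvent identity gives
\[
\|\Pi-h(B)\|\le\|R-B^{2t}\|/\eta=o(1).
\]
It therefore suffices to estimate $\sdp(\Pi B\Pi)$.

Let $(u,v)$ be a uniformly random oriented edge, and put
\[
\Sigma=\Psi^*\Psi=\E\,\psi(u)\psi(u)^{\!\top},\qquad
\Xi=\Psi^*B\Psi=\E\,w(u)w(v)\psi(u)\psi(v)^{\!\top}.
\]
Then $\Pi=\Psi(\Sigma+\eta)^{-1}\Psi^*$. Let $\phi(v)=(1,\psi(v))\in\mathbb R^{N+1}$, and let $H$ be block diagonal with blocks $-1$ and $(\Sigma+\eta)^{-1}\Xi(\Sigma+\eta)^{-1}$. For a distribution $\pi'$ on $V$, define
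\[
\mathcal Y(\pi')=\big\{\E_{v\sim\pi'}\,\phi(v)y(v)^{\!\top}:\ y(v)\in\mathbb R^{N+1},\ |y(v)|\le1\big\}.
\]
With this notation,
\begin{equation}\label{finite}
\sdp(\Pi B\Pi)=\max_{Y\in\mathcal Y(\pi)}\tr(Y^{\!\top}HY).
\end{equation}
Dimension $N+1$ suffices, since projecting every $y(v)$ onto the row space of $Y$ does not change $Y$.

Draw $K=\lceil\Delta^{20}\rceil$ independent oriented edges. Let $\hat\pi$ be the empirical law of their first ends, and form $\hat H$ from the empirical versions of $\Sigma$ and $\Xi$. By a second moment bound, both matrices are estimated within $\tO(D^2/\sqrt K)=\tO(\Delta^{-6})$ with high probability. The empirical $\Sigma$ is positive semidefinite, and $\|\Xi\|\le\|R\|\le2$. Hence
\[
\|H\|=O(\eta^{-2})=O(\Delta^{2/3}),\qquad\|\hat H-H\|=\tO(\eta^{-3}\Delta^{-6})=\tO(\Delta^{-5}).
\]

The set $\mathcal Y(\pi')$ is compact and convex, and its members have Frobenius norm at most $2D$. Its support function is $X\mapsto\E_{\pi'}|X^{\!\top}\phi(v)|$. On the Frobenius unit sphere, $|X^{\!\top}\phi(v)|$ is at most $2D$ and is $2D$-Lipschitz in $X$. Apply Hoeffding's inequality on a $(1/K)$-net of size at most $(3K)^{(N+1)^2}$. With high probability, the support functions for $\pi$ and $\hat\pi$ differ on the sphere by $\tO(DN/\sqrt K)=\tO(\Delta^{-3})$. This also bounds the Hausdorff distance between $\mathcal Y(\pi)$ and $\mathcal Y(\hat\pi)$.

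Replacing $(\pi,H)$ by $(\hat\pi,\hat H)$ thus changes \eqref{finite} by
\[
\tO\big(D\,\Delta^{2/3}\Delta^{-3}+D^2\Delta^{-5}\big)=o(1).
\]
The new problem maximizes a linear function over positive semidefinite matrices of order at most $K$ whose diagonal entries are at most $1$. An interior point method solves it within $o(1)$ in $O(K^5)$ operations.
\end{proof}

\subsection*{The Algorithm}

\begin{enumerate}
\item Estimate the measure of the marked nodes within $\sqrt s/4$, using $O(\ln m)$ samples. If the estimate exceeds $\sqrt s$, answer ``high''.
\item Otherwise estimate $\sdp(\widetilde B)$ by Lemma~\ref{sample}. Answer ``high'' if the estimate exceeds $0.8c$, and ``low'' if it does not.
\end{enumerate}
By Lemma~\ref{few}, with high probability Step~1 makes no mistake. In Step~2 we may assume that the marked nodes have measure at most $2\sqrt s$. Then every feasible $y$ satisfies
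\begin{equation}\label{damp}
|\ip y{(P-B)y}|\le4\sqrt s\,(1-\theta^{18}).
\end{equation}

\noindent{\bf Case I: $c<0.999$ and $s\le c^{\,C}$.}
If the absolute constant $C$ is large enough, then $C_1s^{1/48}+4\sqrt s\le c/20$. For every real $x$,
\[
|x|\big(1-h(x)^2\big)\le\frac{2|x|\,\theta^{2t}}{x^{2t}+\theta^{2t}}\le2\theta ,
\]
so $\|B-\widetilde B\|\le c/10$. By \eqref{damp} and Lemma~\ref{round}, $\sdp(\widetilde B)\ge0.85c$ if $\opt(G)\ge c$, and $\sdp(\widetilde B)\le0.15c$ if $\opt(G)\le s$.

\medskip\noindent{\bf Case II: $c=1-\eps$ with $\eps\le0.001$.}
Here $1-\theta^{18}\le450\eps$, so the right side of \eqref{damp} is at most $1.8\eps$. Uniformly for $x\in[-1,1]$,
\begin{equation}\label{scalar}
x-\frac{1-x}{24\eps}-o(1)\ \le\ x\,h(x)^2\ \le\ \frac{1+x}2 .
\end{equation}
The upper bound uses only $0\le h\le1$, and so does the lower bound when $x\le1-24\eps$. For larger $x$ we have $h(x)=1-o(1)$, because $\theta=1-25\eps$.

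If $\opt(G)\ge c$, some feasible $y$ has $\ip y{By}-|\bar y|^2\ge1-2.8\eps$. Then $\ip yy-\ip y{By}\le2.8\eps$, and \eqref{scalar} gives
\[
\sdp(\widetilde B)\ge1-2.8\eps-\frac{2.8}{24}-o(1)>0.87 .
\]
If $\opt(G)\le s$, then \eqref{scalar} and Lemma~\ref{round} give
\[
\sdp(\widetilde B)\le\frac{1+\sdp(B)}2\le\frac{1.55+1.8\eps}{2}<0.78 .
\]
So in both cases Step~2 is correct with high probability.

\medskip
It remains to bound the running time. One entry of $g$ costs $\tO(\sqrt m)$, one entry of $\chi$ costs $\tO(\sqrt m\,\Delta^{72})$, and one entry of $w$ costs $\tO(\sqrt m\,\Delta^{73})$. Since $\E_{z\sim\pi}k_t(z,v)=1$, each entry of $L$ used in Lemma~\ref{sample} has expected cost $\tO(\sqrt m\,\Delta^{74})$. All the entries together have expected cost $\tO(\sqrt m\,\Delta^{99})$. We may therefore stop after
\[
O\big(\sqrt m\,\Delta^{100}\big)=O\big(m^{1/2+60000\ln(1/\theta)/\ln(1/s)}\big)
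\]
operations, which adds $o(1)$ to the failure probability. In both cases $\ln(1/\theta)\le3000\ln(1/c)$. For $1-c=s=10^{-6}$ the exponent is below $0.609$. This proves part~(a).\qed

\subsection*{Proof of Theorem~\ref{main}(b) and (c): The Hard Instances}

The auxiliary symbols of part~(a) are now free for other uses. Our instances are the noisy parity instances of~\cite{CKKMP}, taken over $\mathbb Z_q$, and the Fourier approach to them also comes from that paper. We need two known facts.

\begin{theorem}\label{lift}
Fix an even $d\ge4$ and $q\ge2$, and let $N\to\infty$.

\smallskip\noindent{\bf (a)} {\rm\cite{Friedman}} With high probability, all adjacency eigenvalues of a uniformly random simple $d$-regular graph on $N$ nodes, other than the largest, have absolute value at most $2\sqrt d$.

\smallskip\noindent{\bf (b)} {\rm\cite[Theorem~2]{ACKM}} Given a graph with this property, choose independent uniform shifts $y_{uv}=-y_{vu}\in\mathbb Z_q$ on its edges. Form the {\em lift}, which joins $(u,a)$ to $(v,a+y_{uv})$ for all $a\in\mathbb Z_q$. With high probability, all adjacency eigenvalues of the lift other than the largest have absolute value at most $C_2\sqrt d$, where $C_2\ge2$ is an absolute constant.
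\end{theorem}

Let $d$ be the least even integer that is at least $(C_2/s)^2$. Build a {\em base graph} on $N$ nodes by giving each node $d$ half-edges and matching them uniformly at random. It is simple with probability bounded away from zero, and is then a uniform simple $d$-regular graph~\cite{Bollobas}. The input is a lift of the base graph, so $m=qdN/2$. The shifts follow one of two laws.
\begin{itemize}
\item Under $\PP_0$, the shifts are independent and uniform.
\item Under $\PP_1$, we first draw independent uniform labels $x_u\in\mathbb Z_q$. Independently for each edge, $y_{uv}$ is set to $x_v-x_u$ with probability $\rho$, and is uniform otherwise.
\end{itemize}
Suppose that the base graph is simple. Under $\PP_0$, with high probability every set has $\M(S)\le C_2\,\mu(S)/\sqrt d$, and so $\opt\le s$. Under $\PP_1$, consider the $q$ sets $\{(u,x_u+a):u\le N\}$. By the law of large numbers, with high probability they form a partition of modularity $\rho(1-1/q)+o(1)$. We will choose $\rho(1-1/q)>c$.

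It suffices to consider deterministic algorithms that make $Q=o(N)$ queries, each of which reveals the partner and the shift of a chosen unrevealed half-edge. Such queries can simulate queries to the lift. Given the labels, the density of a shift under $\PP_1$ relative to $\PP_0$ is $1+\rho\sum_{j\ne0}\zeta^{\,j(y_{uv}-x_v+x_u)}$, where $\zeta$ is a primitive $q$th root of unity. Averaging over the labels, the likelihood ratio of the pair (base graph, transcript) is
\begin{equation}\label{ratio}
\Lambda=\sum_f\rho^{|\mathrm{supp}\,f|}\,\zeta^{\,\sum_ef_ey_e}.
\end{equation}
Here $f$ ranges over the $\mathbb Z_q$-valued circulations on the revealed edges, each edge having a fixed orientation.

We will show that $\Lambda\to1$ in $\PP_0$-probability. The two laws of the pair are then at total variation distance $\E_0(1-\Lambda)_+=o(1)$. This remains true after conditioning on a simple base graph, so $Q$ queries do not suffice.

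\subsection*{Collisions and Chains}

A node is {\em touched} once it has been queried or returned. A revealed edge is a {\em collision} if the returned node was already touched; loops count as collisions. Every other revealed edge attaches a new leaf. These other edges form a forest on at most $2Q$ nodes, in which the distance between two touched nodes never changes. Under either law, given the past, a query returns a node of a given set $S$ with probability at most $2|S|/N$.

For an integer $\ell$, call two nodes {\em near} if their forest distance is at most $\ell$. The nodes near a given node have at most $b=d^{\ell+2}$ half-edges in total. A {\em $k$-chain} is a sequence of $k$ distinct collisions, oriented so that the head of each is near the tail of the next.

\begin{lemma}\label{chain}
For fixed $k$ and under either law, the expected number of $k$-chains is $O(Q^{k+1}b^{k-1}/N^k)$.
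\end{lemma}

\begin{proof}
Fix the order in which the $k$ edges are revealed and which end of each is queried. There are $k!\,2^k$ such choices. Each of the $k-1$ nearness conditions involves two edges. Regard it as a constraint on the relevant end of the edge revealed later. This leaves $k+1$ ends unconstrained.

Condition on the history up to one of the edges, and count the candidates for the next edge in time. There are at most $b$ eligible queries if its queried end is constrained, and at most $Q$ otherwise. Each succeeds with probability at most $2b/N$ if the returned end is constrained, and at most $4Q/N$ otherwise. Multiplying these bounds on the conditional expectations proves the lemma.
\end{proof}

\subsection*{Completing the Proof of Part (b)}

Take $\rho=\sqrt c$, and take $q$ with $1-1/q>\sqrt c$. Let
\[
\ell=\left\lfloor\frac{\ln N}{20\ln d}\right\rfloor,\qquad\alpha=\frac{\ln(1/c)}{40\ln d}\le\frac1{80},\qquad Q=\lfloor N^{1/2+\alpha/4}\rfloor .
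\]
Then $b=O(N^{1/20})$ and $\rho^\ell=O(N^{-\alpha})$. The expected number of collisions is $O(N^{\alpha/2})$. The expected number of $2$-chains is $O(Q^3b/N^2)=o(1)$, and that of collisions whose own two ends are near is $O(Qb/N)=o(1)$. So with high probability there are at most $N^{3\alpha/4}$ collisions, and no two of their ends are near.

A circulation is determined by its values on the collisions. Suppose that its support contains $j$ of them. The support has no node of degree one, so it contains a forest path of length $\lfloor\ell/2\rfloor$ from each of the $2j$ ends. These paths are disjoint. The support thus has at least $j+2j\lfloor\ell/2\rfloor\ge j\ell$ edges. By \eqref{ratio},
\[
|\Lambda-1|\le(1+q\rho^\ell)^{N^{3\alpha/4}}-1=o(1).
\]
Since $s\le10^{-6}$, $\ln d$ is at most an absolute constant times $\ln(1/s)$. Hence $\alpha/4>\gamma/C$ for large $C$, and part~(b) follows.\qed

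\subsection*{Completing the Proof of Part (c)}

Take $q=2$, $\rho=3c$ and $Q=\lfloor N^{1-\delta}\rfloor$ with $0<\delta<1$. We write the shifts as signs $y_e=\pm1$. If $C$ is large, the assumption $s\ge Cc^2$ ensures that
\begin{equation}\label{subcrit}
2\rho^2\cdot2\sqrt d\le1/2 .
\end{equation}

Collisions may now be numerous, and we must use the cancellation in \eqref{ratio}. If the queries ignored the signs, a second moment computation would replace $\rho$ by $\rho^2$. The next lemma shows that adaptivity costs only a factor $2$ on each forest edge and a logarithmic factor on each collision.

Let $p=\lceil\log_2N\rceil$. Give each forest edge the weight $w_e=2\rho^2$ and each collision the weight $w_e=4p$. For a set $F$ of revealed edges, let $\partial F$ be its set of nodes of odd degree. For a set $A$ of base nodes, put
\[
\Lambda_A=\sum_{F:\,\partial F=A}\ \prod_{e\in F}\rho\,y_e,\qquad W_A=\sum_{F:\,\partial F=A}\ \prod_{e\in F}w_e .
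\]
In particular, $\Lambda=\Lambda_\emptyset$.

\begin{lemma}\label{adaptive}
For every adaptive algorithm, $\E_0[\Lambda^2/W_\emptyset]\le1+o(1)$.
\end{lemma}

\begin{proof}
Let $R_A=(\Lambda_A^2/W_A)^p$. If $W_A=0$, then $\Lambda_A=0$ as well, and we set $R_A=0$. Initially $\sum_AR_A=1$.

Suppose that the next edge $e$ has ends $u$ and $v$, and let $A'=A\triangle\{u\}\triangle\{v\}$. The new values are $\Lambda_A+\rho y_e\Lambda_{A'}$ and $W_A+w_eW_{A'}$. Given the past and the ends of $e$, the sign $y_e$ is uniform. We claim that
\begin{equation}\label{step}
\E_{y_e}R_A^{\mathrm{new}}\le R_A+2^{-p}R_{A'} .
\end{equation}

Let $e$ be a forest edge with new leaf $v$. If $v\notin A$, then $W_{A'}=0$ and $R_A$ does not change. If $v\in A$, then $W_A=0$ and $R_A^{\mathrm{new}}=2^{-p}R_{A'}$.

Let $e$ be a collision. We use the two-point inequality of Bonami~\cite{Bonami} in the form $\E(a+y_ea')^{2p}\le(a^2+2p\,a'^2)^p$, which follows from $\binom{2p}{2j}\le\binom pj(2p)^j$. It gives
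\[
\E_{y_e}R_A^{\mathrm{new}}\le\left(\frac{\Lambda_A^2+2p\,\Lambda_{A'}^2}{W_A+4p\,W_{A'}}\right)^{\!p}\le\max\{R_A,\,2^{-p}R_{A'}\}.
\]
This proves \eqref{step}.

The map $A\mapsto A'$ is a bijection, whichever edge is revealed. So each query multiplies the expectation of $\sum_AR_A$ by at most $1+2^{-p}$. At the end, $\E_0R_\emptyset\le e^{Q/N}=1+o(1)$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{cycles}
Under either law, $W_\emptyset\to1$ in probability.
\end{lemma}

\begin{proof}
Let the weight of a cycle be the product of its edge weights. Every $F$ with $\partial F=\emptyset$ is a union of edge-disjoint cycles. Hence $1\le W_\emptyset\le e^X$, where $X$ is the total weight of the revealed cycles. Write $X=\sum_{k\ge1}X_k$, where $X_k$ counts the cycles with exactly $k$ collisions.

We use two matrices indexed by the touched nodes, with the Euclidean operator norm. Let $\Gamma$ be the adjacency matrix of the collisions, so $\|\Gamma\|\le d$. Let $T(u,v)=(2\rho^2)^j$ if $u$ and $v$ are at forest distance $j$, and $T(u,v)=0$ if they lie in different trees. The adjacency matrix of a forest of maximum degree $d$ has norm at most $2\sqrt d$. By \eqref{subcrit}, $\|T\|\le2$, and the part of $T$ at distances above $\ell$ has norm at most $2^{-\ell}$.

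\medskip\noindent{\bf Cycles with few collisions.}
The last revealed edge of a cycle is a collision. A query at $u$ therefore adds to $X_k$ at most
\[
\frac{2(4p)^k}N\sum_v\big[T(\Gamma T)^{k-1}\big](u,v)
\]
in expectation. The matrix entries only grow over time, and each of the at most $2Q$ touched nodes is queried at most $d$ times. Using the final matrices,
\[
\E X_k\le\frac{2(4p)^k}N\cdot d\cdot2Q\cdot2(2d)^{k-1}=4(8pd)^k\,\frac QN .
\]
This is $o(1)$ for every fixed $k$.

\medskip\noindent{\bf Cycles with many collisions.}
Let $\ell=\lfloor\delta\ln N/(2\ln d)\rfloor$ and $k_0=\lceil4/\delta\rceil$. Then $Qb/N=O(N^{-\delta/2})$. By Lemma~\ref{chain}, with high probability there is no $k_0$-chain.

A cycle with $k\ge k_0$ collisions consists of these collisions and $k$ forest paths, some possibly of length zero. In the absence of $k_0$-chains, at least $\lfloor k/k_0\rfloor$ of the paths are longer than $\ell$. There are at most $2^k$ choices of which paths are long. For each choice, the total weight is at most $(4p)^k\tr(\Gamma T_1\cdots\Gamma T_k)$, where $T_i$ is the part of $T$ at the corresponding distances. Thus
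\[
X_k\le N\,(16pd)^k\,2^{-\ell\lfloor k/k_0\rfloor}.
\]
Here $2^{-\ell}$ is at most a fixed negative power of $N$, while $p=O(\ln N)$. So $\sum_{k>k_1}X_k=o(1)$ for a sufficiently large constant $k_1$. Together with the first bound, this shows that $X\to0$ in probability.
\end{proof}

By Lemma~\ref{cycles}, there is a sequence $\eps_N\to0$ such that the event $\mathcal G=\{W_\emptyset\le1+\eps_N\}$ has high probability under both laws. By Lemma~\ref{adaptive},
\[
\E_0\big[(\Lambda-1)^2\one_{\mathcal G}\big]\le(1+\eps_N)\,\E_0\big[\Lambda^2/W_\emptyset\big]-2\,\PP_1(\mathcal G)+\PP_0(\mathcal G)\le o(1).
\]
Hence $\Lambda\to1$ in $\PP_0$-probability. Since $m=\Theta(N)$ and $\delta$ was arbitrary, part~(c) follows.\qed

\section*{Further Research}

For small $c$, Theorem~\ref{main} shows that a query exponent below $1$ first becomes possible for some $s$ between $c^{O(1)}$ and $Cc^2$. Is the quadratic gap the true threshold? Our upper bound also leaves untreated the range in which $c$ is close to $1$ and $s>10^{-6}$. Finally, it would be useful to know whether $m$ can be replaced by $n$ in part~(a) for every $c$.

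\begin{thebibliography}{99}

\bibitem{ACKM} N.~Agarwal, K.~Chandrasekaran, A.~Kolla and V.~Madan, On the expansion of group-based lifts, arXiv:1311.3268.

\bibitem{ABS} S.~Arora, B.~Barak and D.~Steurer, Subexponential algorithms for unique games and related problems, FOCS 2010.

\bibitem{BL} S.~Banerjee and P.~Lofgren, Fast bidirectional probability estimation in Markov models, arXiv:1507.05998.

\bibitem{Bollobas} B.~Bollob\'as, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, European J. Combin. 1 (1980) 311--316.

\bibitem{Bonami} A.~Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, Ann. Inst. Fourier 20 (1970) 335--402.

\bibitem{CW} M.~Charikar and A.~Wirth, Maximizing quadratic programs: extending Grothendieck's inequality, FOCS 2004.

\bibitem{CKKMP} A.~Chiplunkar, M.~Kapralov, S.~Khanna, A.~Mousavifar and Y.~Peres, Testing graph clusterability: algorithms and lower bounds, arXiv:1808.04807.

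\bibitem{DD} B.~DasGupta and D.~Desai, On a connection between small set expansions and modularity clustering, arXiv:1111.3048.

\bibitem{DLT} T.~N.~Dinh, X.~Li and M.~T.~Thai, Network clustering via maximizing modularity: approximation algorithms and theoretical limits, arXiv:1602.01016.

\bibitem{Friedman} J.~Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008), no.~910.

\bibitem{GM} D.~Garc\'ia-Soriano and A.~Miyauchi, Hermite brings a laptop: analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems, arXiv:2609.35453.

\bibitem{GKLMS} G.~Gluch, M.~Kapralov, S.~Lattanzi, A.~Mousavifar and C.~Sohler, Spectral clustering oracles in sublinear time, arXiv:2101.05549.

\bibitem{GW} M.~X.~Goemans and D.~P.~Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995) 1115--1145.

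\bibitem{KMM} Y.~Kawase, T.~Matsui and A.~Miyauchi, Additive approximation algorithms for modularity maximization, arXiv:1601.03316.

\bibitem{LBG} P.~Lofgren, S.~Banerjee and A.~Goel, Bidirectional PageRank estimation: from average-case to worst-case, arXiv:1507.08705.

\bibitem{MS} C.~McDiarmid and F.~Skerman, Modularity and partially observed graphs, arXiv:2112.13190.

\bibitem{NG} M.~E.~J.~Newman and M.~Girvan, Finding and evaluating community structure in networks, Phys. Rev. E 69 (2004) 026113.

\bibitem{Peng} P.~Peng, Robust clustering oracle and local reconstructor of cluster structure of graphs, arXiv:1904.09710.

\bibitem{PS} P.~Peng and R.~Shen, Testing for a large induced expander: sublinear algorithms and query lower bounds, arXiv:2611.04766.

\bibitem{Noise} Sublinear time clustering: taming random walks in arbitrary noise, arXiv:2612.37239.

\bibitem{Yoshida} Y.~Yoshida, Tolerant testing for bipartiteness and unique games, arXiv:2605.17760.

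\end{thebibliography}

\end{document}
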